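# Temperature Is a Feedback Gain in Differentiable Discrete Event Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PATHWISE estimator of Che, Dong and Namkoong differentiates a queuing simulator by giving the argmin that selects the next event the Jacobian of a softmin with inverse temperature $\beta$. Their analysis of $\beta$ covers one transition of the $M/M/1$ queue, where raising it trades bias for variance. We ask what $\beta$ does over $N$ events and find that it plays a different role. The selected event also resets a clock, so the surrogate derivative is fed back into the residual times, and $\beta$ is the gain of this loop.

Below an explicit threshold, the loop is stable and cancels the smoothing error. In any multi-class network at fluid scale with light-tailed event times, one trajectory then gives the fluid gradient to accuracy $N^{-1/2}$ at fixed $\beta$, provided the fluid queues stay positive. A constant matrix works as well as the softmin. At large $\beta$ the loop is unstable. The variance is at least $\beta^{-4}(c_0\beta)^N$, at any load. For static policies with exponential clocks and a large backlog, the estimated gradient of the queue lengths diverges exponentially almost surely.

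## 1 Introduction

Training a scheduling policy by gradient descent requires the derivative of a cost accumulated over thousands of events. A sample path does not supply this derivative directly, because the order of events changes discontinuously with the policy. Che, Dong and Namkoong [6] proposed to keep the exact sample path and to replace only the Jacobian of event selection by that of a softmin. Their PATHWISE estimator applies to general multi-class networks and is very accurate in their experiments.

Its one tuning parameter is the inverse temperature $\beta$. For a single transition of the $M/M/1$ queue, [6, Theorem 1] gives a bias of order $\beta^{-2}$ and a variance of order $\beta$. The best choice for a batch of $B$ samples is then $\beta\asymp B^{1/5}$. Yet over a thousand events, the reported gradients point in almost the right direction even at $\beta=0.2$, and they deteriorate when $\beta$ is very large. This suggests a question: *over many events, does the temperature control the bias at all?*

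We show that in congested networks, to leading order, it does not. The one-hot event vector is used twice in the simulator, once to update the queues and once to restart the clock that fired. Differentiating the second use creates a feedback loop. A perturbation of the event times that the softmin fails to convert into a perturbation of the queues stays in the clocks and is presented again at the next event. Accuracy therefore depends on whether this loop is stable.

- **Small $\beta$ is consistent.** For every fixed $\beta$ below an explicit $\beta_0$, one trajectory estimates the fluid gradient with error of order $N^{-1/2}$. The policy may depend on the state, and the event times need not be exponential. For exponential clocks, $\beta_0$ is twice the smallest rate (Theorem 1).
- **The surrogate need not approximate the argmin.** Every sufficiently small nondegenerate Laplacian gives the same limit, and a damped softmin is consistent at every temperature (Corollary 1).
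- **Large $\beta$ is unstable.** The variance grows exponentially in $N$. If the one-step rule $\beta=B^{1/5}$ is used with $N\ge10$, the mean-squared error tends to infinity as the batch grows (Theorem 2).
- **The instability affects typical paths.** For static policies with exponential clocks and a large backlog, the growth rate is almost surely at least of order $(\log\beta)^2/\beta$. With two clocks we determine it exactly (Theorem 3).

The consistency result concerns horizons over which no queue empties. Section 5 shows that this restriction cannot simply be dropped.

Section 2 reviews related work, and Section 3 defines the model and the estimator. Section 4 states the main results. Section 5 uses the $M/M/1$ queue to isolate the term that removes the bias, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Gradient Estimation for Queues.** Infinitesimal perturbation analysis differentiates the sample path with the event order held fixed, and is unbiased under structural conditions [8]. It has also been applied to fluid models [5]. PATHWISE adds a surrogate derivative of the event order. We know of no earlier consistency or instability theorem for it over many events at a fixed temperature.

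**Straight-Through Estimators for Jump Processes.** The straight-through method [1, 10] can be read as a first-order approximation [13]. It has recently been applied to the Gillespie algorithm [15, 17]. Vilar and Saiz [18] remove the temperature by differentiating the exact jump probabilities of a Markov chain, and they bound the resulting error at each step.

The work closest to our instability results is by Burger, Kofler, Heinrich and Gerland [3]. In a chemical kinetics example, they observe exponentially growing variance at low temperature and explain it by a Lyapunov exponent. Their instability comes from the dependence of the rates on the state. A Gillespie simulator keeps no residual clocks, so with constant rates it has no such instability, and its one-step bias accumulates. Both effects studied here are present with constant rates. Exploding gradients in differentiable simulators are discussed more broadly in [14].

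**Feedback and Resets.** Carrying an unspent residual forward is the idea behind error feedback in gradient compression [11]. In spiking networks, the surrogate derivative can also pass through a reset [16]. Zenke and Vogels [19] found empirically that learning there tolerates changes in the shape of the surrogate, but is sensitive to its scale when the reset is differentiated.

**Tools.** We differentiate the martingale decomposition of a counting process used by Daley and Miyazawa [7], and combine it with a fluid limit in the manner of Kurtz [12]. Our quadratic Lyapunov function is modeled on those for randomized averaging [2]. The lower bounds use Hoeffding's orthogonal decomposition [9] and an elementary case of polynomial anti-concentration [4].

## 3 Discrete-Event Model and the PATHWISE Estimator

### 3.1 System Description

We use the model of [6]. There are $n$ queues and $d\ge2$ clocks, one for each queue and one for each external arrival stream. Each queue has at most one such stream. When clock $j$ fires, the queue lengths change by column $D_j$ of the event matrix $D$. That is, a job enters a queue, moves to a different queue, or leaves.

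After $k$ events, the state consists of the queue lengths $x_k$ and the residual work $z_k\in\mathbb R_+^d$ on the clocks. The clocks run down at rates $r_k=r(x_k,\theta)$, with total $R=\sum_jr_j$. Service rates are set by the policy under the capacity sharing relaxation of [6], and arrival rates do not depend on $\theta$. We take $\theta$ to be scalar, since a gradient can be treated one coordinate at a time. A policy is **static** if $r$ does not depend on $x$ while all queues are nonempty.

The draws $\xi_0,\xi_1,\dots$ are i.i.d. vectors with independent positive coordinates, and $z_0=\xi_0$. We write $\xi_j$ for a generic draw of clock $j$ when taking moments, and normalize $\mathbb E\xi_j=1$. This loses nothing, because scaling the draws and the rate of a clock by the same constant changes neither the path nor the estimator.

Let $\tau_k=z_k/r_k$, with coordinatewise division. Let $I_{k+1}$ be the index of its smallest entry, with a fixed rule for ties. Let $e_{k+1}$ be the corresponding one-hot vector and $\tau^*_{k+1}=e_{k+1}^\top\tau_k$. While no queue is empty,
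$$
x_{k+1}=x_k+De_{k+1},\qquad z_{k+1}=z_k-\tau^*_{k+1}r_k+\xi_{k+1}\odot e_{k+1}.\tag{1}
$$
The clock of an empty queue is switched off. Theorems 1–3 do not depend on how this is done. With $c_k=c(x_k,\theta)$, the objective is
$$
J_N(\theta)=\mathbb E\Big[\frac1N\sum_{k<N}c_k\tau^*_{k+1}\Big].
$$

### 3.2 The PATHWISE Recursion

For $\tau\in\mathbb R_+^d$ put
$$
p_j(\tau)=\frac{e^{-\beta\tau_j}}{\sum_ie^{-\beta\tau_i}},\qquad L(\tau)=\operatorname{diag}(p)-pp^\top,
$$
and write $p_k=p(\tau_k)$ and $L_k=L(\tau_k)$. The softmin has Jacobian $-\beta L$. A dot denotes the surrogate derivative in $\theta$. Starting from $\dot x_0=\dot z_0=0$,
$$
\begin{aligned}
\dot r_k&=\partial_\theta r+\partial_xr\,\dot x_k,&\dot\tau_k&=(\dot z_k-\tau_k\odot\dot r_k)/r_k,\\
\dot e_{k+1}&=-\beta L_k\dot\tau_k,&\dot\tau^*_{k+1}&=e_{k+1}^\top\dot\tau_k,\\
\dot x_{k+1}&=\dot x_k+D\dot e_{k+1},\qquad&\dot z_{k+1}&=\dot z_k-\dot\tau^*_{k+1}r_k-\tau^*_{k+1}\dot r_k+\xi_{k+1}\odot\dot e_{k+1}.
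\end{aligned}\tag{2}
$$
The estimator is
$$
\widehat\nabla J_N=\frac1N\sum_{k<N}(\dot c_k\tau^*_{k+1}+c_k\dot\tau^*_{k+1}),\qquad \dot c_k=\partial_\theta c+\partial_xc\,\dot x_k .
$$
Reverse-mode differentiation returns the same number.

Recursion (2) is the chain rule applied to the whole transition function, as specified in [6, Sections 3.2 and 4.2]. Code that stops gradients at the clocks computes a different estimator, which we examine in Section 5. We make no claim about any particular implementation.

Let $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$. Both $e_{k+1}$ and $\dot e_{k+1}$ are $\mathcal F_k$-measurable, so they are independent of $\xi_{k+1}$.

## 4 Gradient Estimation over Many Events

### 4.1 The feedback loop

Summing the last equation of (2) gives a conservation law.

**Observation 1.** *While no queue is empty,*
$$
\sum_{l<k}\dot e_{l+1}=\sum_{l<k}\big(\dot\tau^*_{l+1}r_l+\tau^*_{l+1}\dot r_l\big)+\dot z_k-\sum_{l<k}(\xi_{l+1}-\mathbf 1)\odot\dot e_{l+1}.
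$$

The left side is the derivative of the event counts. The first sum on the right is the derivative of the work supplied to the clocks, and the last sum is a martingale. If $\dot z_k$ and $\dot e_k$ stay bounded in mean square, the two derivatives agree up to $O(\sqrt k)$, whatever the surrogate Jacobian.

To see when they stay bounded, consider a static policy. Put $\eta_k=\xi_k/r$ and $\alpha=\partial_\theta\log r$. Then (2) becomes
$$
\dot\tau_{k+1}=\big(\mathrm{Id}-\beta\operatorname{diag}(\eta_{k+1})L_k\big)\dot\tau_k-\alpha\odot\eta_{k+1}\odot e_{k+1}-\dot\tau^*_{k+1}\mathbf 1.\tag{3}
$$
The matrix $L_k$ is a weighted graph Laplacian. Up to a common shift, (3) is a forced averaging iteration among the clocks, with step size $\beta$. Small steps contract, and large steps overshoot.

### 4.2 Small $\beta$: consistency from one trajectory

We work at fluid scale, where the backlog is comparable to the horizon.

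**Assumption 1.**

1. For some $\delta>0$, $\mathbb Ee^{2\delta\xi_j}<\infty$ for all $j$.
2. The initial state is $x_0=\lceil Ny_0\rceil$. The rates and the cost are fixed $C^3$ functions of $(x/N,\theta)\in(0,\infty)^n\times\mathbb R$, and the rates are positive.
3. The solution of $y'=Dr(y,\theta)/R(y,\theta)$, $y(0)=y_0$, stays in $(0,\infty)^n$ for $t\in[0,1]$.

Here $t$ is the fraction of events that have occurred. The sample cost converges in probability to the fluid cost
$$
J(\theta)=\int_0^1\frac{c(y(t),\theta)}{R(y(t),\theta)}\,dt .
$$
We compare $\widehat g_N=(\dot x_N/N,\ \widehat\nabla J_N)$ with $g=(\partial_\theta y(1),\ J'(\theta))$. The threshold is
$$
\beta_0=4\min_{t\in[0,1]}\ \min_j\ \frac{r_j(y(t),\theta)}{\mathbb E\xi_j^2}.
$$

**Theorem 1.** *Suppose Assumption 1 holds, and fix $0<\beta<\beta_0$. There is a constant $C$ such that, for all $N\ge1$ and $\varepsilon\in(0,1]$,*
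$$
\mathbb P\big(|\widehat g_N-g|>\varepsilon\big)\le\frac{C}{N\varepsilon^2}.
$$
*If every coordinate of $y_0$ exceeds $1$, so that no queue can empty, the following also hold.*

*(a) For a static policy, $\mathbb E|\widehat g_N-g|^2\le C/N$.*

*(b) For exponential clocks, $|J_N'(\theta)-J'(\theta)|\le C/N$. Hence $\widehat\nabla J_N$ also estimates the exact gradient $J_N'(\theta)$ with error of order $N^{-1/2}$.*

See Appendix A.2 for the proof. The limit $g$ does not involve $\beta$, which affects only the constant $C$. The draws need not have densities, so even deterministic clocks are covered. The proof uses very little about the softmin.

**Corollary 1.** *Theorem 1 remains true if $\beta L(\tau)$ in (2) is replaced by any measurable family of symmetric positive semidefinite matrices $K(\tau)$ such that:*

- *$K(\tau)\mathbf 1=0$, and $\|K(\tau)\|\le\kappa$ for some $\kappa<\beta_0/2$;*
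- *on each bounded set of $\tau$, the second smallest eigenvalue of $K(\tau)$ is bounded away from zero.*

One example is the constant matrix $\kappa(\mathrm{Id}-\mathbf 1\mathbf 1^\top/d)$, which ignores the residual times altogether. Another is the damped softmin $\beta L(\mathrm{Id}+\beta L/\kappa)^{-1}$, which is therefore consistent for every $\beta>0$.

### 4.3 Large $\beta$: exponential instability

The next result needs no scaling and no condition on the load. A **route** is an arrival clock followed by the service clocks that its jobs visit before leaving.

**Theorem 2.** *Suppose that:*

- *the hazard rates of the draws lie in an interval $[h_-,h_+]\subset(0,\infty)$;*
- *every coordinate of $x_0$ is at least $2$;*
- *at all states with $\|x-x_0\|_\infty\le1$, the rates and the cost are differentiable, $0<r_-\le r_j\le r_+$, and $c\ge c_->0$;*
- *some clock $j$ on some route has $\partial_\theta r_j(x_0,\theta)\ne0$.*

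*Then there is $c_0>0$ such that, for all $\beta\ge1$ and $N\ge3$,*
$$
\operatorname{Var}(\widehat\nabla J_N)\ge\beta^{-4}(c_0\beta)^N.
$$
*The constant depends only on $d$, $h_\pm$, $r_\pm$, $c_-$, the variances of the draws, and bounds on $\partial_\theta r(x_0,\theta)$ (from above, and from below for the nonzero coordinate used).*

See Appendix A.3 for the proof. The hazard condition covers exponential and hyper-exponential clocks. For $\beta>1/c_0$, keeping the mean-squared error bounded requires exponentially many trajectories. With $\beta=B^{1/5}$, an average of $B$ trajectories has variance at least $c_0^NB^{(N-9)/5}$, which diverges with $B$ once $N\ge10$.

A large variance could be caused by rare paths alone. In a congested network it is not. Take a static policy and $x_0>N$ coordinatewise. Then $\dot x_N$ does not depend on $x_0$, so all horizons can be realized on one probability space. Let $\eta$ and $\eta'$ be independent vectors with independent $\mathrm{Exp}(r_j)$ coordinates, and define
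$$
\gamma(\beta)=\frac1{d-1}\,\mathbb E\log\big|\det\big(\mathrm{Id}-\beta\operatorname{diag}(\eta)L(\eta')\big)\big|.
$$

**Theorem 3.** *For exponential clocks, a static policy with $\partial_\theta r\ne0$, and $x_0>N$, almost surely*
$$
\liminf_{N\to\infty}\frac1N\log|\dot x_N|\ge\gamma(\beta).
$$
*As $\beta\to\infty$,*
$$
\gamma(\beta)\ge(1-o(1))\,\frac{R^2-\sum_jr_j^2}{2(d-1)R}\cdot\frac{(\log\beta)^2}{\beta},
$$
*so $\gamma(\beta)>0$ for all large $\beta$. If $d=2$, then $N^{-1}\log^+|\dot x_N|\to\max\{\gamma(\beta),0\}$ almost surely.*

See Appendix A.4 for the proof. The true derivative of $\mathbb Ex_N$ is linear in $N$. Thus the same quantity $\dot x_N/N$ converges to the right value at small $\beta$ and diverges exponentially at large $\beta$.

## 5 Which Term Removes the Bias? A Case Study for the $M/M/1$ Queue

Let the arrival rate be $\lambda$, let $\theta=\mu$ be the service rate, and let $x_0>N$. The true derivative is $\partial_\mu\mathbb Ex_N=-2\lambda N/(\lambda+\mu)^2$.

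Use superscripts $A$ and $S$ for the arrival and service clocks. Write $\eta_k=(T_k,S_k)$, $G_k=\tau_k^A-\tau_k^S$, and $\varphi(u)=\beta/(4\cosh^2(\beta u/2))$. Recursion (3) reduces to
$$
\dot G_{k+1}=\big(1-(T_{k+1}+S_{k+1})\varphi(G_k)\big)\dot G_k+\frac{S_{k+1}e^S_{k+1}}{\mu},\qquad\dot x_N=-2\sum_{k<N}\varphi(G_k)\dot G_k,\tag{4}
$$
with $\dot G_0=S_0/\mu$. Here $\beta_0=2\min(\lambda,\mu)$, and the exponent in Theorem 3 is
$$
\gamma(\beta)=\mathbb E\log\big|1-(T_1+S_1)\varphi(T_0-S_0)\big|.
$$

We compare (2) with two variants that arise from stopping gradients.

**Proposition 1.**

*(a) Under the full recursion (2),*
$$
\mathbb E\dot x_N-\partial_\mu\mathbb Ex_N=\frac{2\lambda\mu}{\lambda+\mu}\big(\mathbb E\dot G_N-\mu^{-2}\big).
$$
*For $\beta<\beta_0$, this bias is bounded in $N$.*

*(b) If the reset term $\xi_{k+1}\odot\dot e_{k+1}$ is deleted, then almost surely*
$$
\frac{\dot x_N}{N^2}\to-\frac{\mathbb E\varphi(G_0)}{\mu(\lambda+\mu)}.
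$$

*(c) If $\dot z_k$ is set to zero at every step, then almost surely*
$$
\frac{\dot x_N}{N}\to-\frac2\mu\,\mathbb E[S_0\varphi(G_0)].
$$

See Appendix A.5 for the proof. The limit in (c) is the one-step mean studied in [6], so this variant pays the one-step bias at every event. The variant in (b) is too large by a factor of order $N$. Of the three, only the full loop removes the temperature from the limit.

The loop does not repair errors made at empty queues. In the boundary rule of [6], a job that enters an empty queue receives a fresh workload, and nothing resets $\dot x$.

**Observation 2.** *Consider a $GI/GI/1$ queue with $\lambda<\mu$ under this rule. Suppose the draws are bounded and $\beta(T_k+S_k)\le4$. Then $\limsup_N\dot x_N/N<0$ almost surely, although $x_N/N\to0$ at every service rate near $\mu$.*

Indeed, idle steps have $\dot e=0$, and each busy period starts with $\dot G=S/\mu>0$. Since $\varphi\le\beta/4$, the multipliers in (4) are nonnegative, so $\dot x$ never increases. The first steps of successive busy periods contribute i.i.d. strictly negative amounts, and the number of busy periods grows linearly in $N$.

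## 6 Conclusion

Over many events, the inverse temperature of PATHWISE acts as the gain of a loop through the residual clocks. When the loop is stable and the queues stay nonempty, a conservation law fixes the answer regardless of the surrogate. Sharpening the softmin eventually destabilizes the loop. In this regime, one should therefore choose $\beta$ below $\beta_0$ or damp the Jacobian, and keep $\beta$ fixed as the batch grows.

Several questions remain open.

- We do not claim that $\beta_0$ is sharp, and we have not shown that there is a single critical temperature.
- Almost sure divergence is proved only for static policies with exponential clocks.
- For non-exponential clocks, the target in Theorem 1 is the gradient of the fluid cost. We compare it with $J_N'$ only in the exponential case.
- The experiments in [6] involve queues that empty often, which Theorem 1 does not cover. By Observation 2, a consistency theorem for that regime needs a rule for $\dot x$ at the boundary.

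## Appendix A. Proofs

Throughout, $C$ denotes a constant that does not depend on $N$ or on the step indices. We write $\|\cdot\|_2$ for the $L^2$ norm and $\chi_j$ for the $j$th unit vector.

### A.1 Stability of the feedback loop

We work with a general surrogate $K_k=K(\tau_k)$ as in Corollary 1. The softmin is the case $K=\beta L$ and $\kappa=\beta/2$. Indeed, each row of $L$ has absolute sum $2p_j(1-p_j)\le1/2$, and
$$
v^\top Lv=\sum_jp_j(v_j-p^\top v)^2\ge\frac{e^{-\beta\max_j\tau_j}}{d}\,\min_s|v-s\mathbf 1|^2.\tag{5}
$$

Since $\kappa<\beta_0/2$, we can use a smooth cutoff to modify $r$ and $c$ outside a neighborhood of the fluid path so that two properties hold everywhere. First, $r$ and $c$ are bounded, with bounded derivatives up to order three. Second, for some $\varepsilon_0>0$,
$$
0<r_-\le r_j\le r_+,\qquad\kappa\,\mathbb E\xi_j^2/r_j\le2(1-\varepsilon_0).\tag{6}
$$
The **free system** runs (1) and (2) with these functions and never switches off a clock. It agrees with the original system until it leaves the neighborhood. In the free system, $|r_{k+1}-r_k|\le C/N$.

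Define linear maps
$$
A_{k+1}u=u-\big(e_{k+1}^\top(u/r_k)\big)r_k-\xi_{k+1}\odot K_k(u/r_k),\qquad\Phi_{k,l}=A_k\cdots A_{l+1}.
$$
Substitution in (2) gives
$$
\dot z_{k+1}=A_{k+1}\dot z_k+b_{k+1},\qquad b_{k+1}=(\tau_k-\tau^*_{k+1}\mathbf 1)\odot\dot r_k-A_{k+1}(\tau_k\odot\dot r_k).\tag{7}
$$
In particular, $|b_{k+1}|\le C(1+|\xi_{k+1}|)|z_k||\dot r_k|$. Put $\Psi_k=\sum_je^{\delta z_{k,j}}$.

**Lemma 1.** *There are $N_0$ and $\varrho<1$ such that the following hold in the free system for $N\ge N_0$ and $0\le l\le k\le N$.*

*(i) $\mathbb E\Psi_k^2\le C$ and $\mathbb E[\Psi_k\mid\mathcal F_l]\le C\Psi_l$.*

*(ii) For every $\mathcal F_l$-measurable vector $u$,*
$$
\mathbb E\big[\Psi_k|\Phi_{k,l}u|^2\mid\mathcal F_l\big]\le C\varrho^{k-l}\Psi_l|u|^2.
$$

*Proof.* **Step 1: the clocks.** Let $k'=k+d+1$. Among events $k+1,\dots,k'$, some clock fires twice and so exhausts a fresh draw. The elapsed time is therefore at least $\xi_{\min}/r_+$, where $\xi_{\min}$ is the smallest coordinate of $\xi_{k+1},\dots,\xi_{k'}$. A clock that has fired holds at most one of these draws. Every other clock has run down at rate at least $r_-$. Hence
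$$
\Psi_{k'}\le\omega\Psi_k+\Xi,\qquad\omega=e^{-\delta r_-\xi_{\min}/r_+}<1,\qquad\Xi=\sum_{i=k+1}^{k'}\sum_je^{\delta\xi_{i,j}}.\tag{8}
$$
Over a shorter block the same bound holds with $\omega=1$. The pair $(\omega,\Xi)$ is independent of $\mathcal F_k$, with $\|\omega\|_2<1$ and $\|\Xi\|_2<\infty$. Iterating (8) proves (i).

**Step 2: one event.** Define
$$
Q_k(u)=\min_s\sum_j\frac{(u_j-sr_{k,j})^2}{r_{k,j}}=\sum_j\frac{u_j^2}{r_{k,j}}-\frac{(\mathbf 1^\top u)^2}{\mathbf 1^\top r_k}.
$$
The second expression and the identity $A_{k+1}r_k=0$ give
$$
Q_k(u)\le C|u|^2,\qquad|Q_{k+1}(u)-Q_k(u)|\le\frac{C|u|^2}{N},\qquad|A_{k+1}u|^2\le C(1+|\xi_{k+1}|)^2Q_k(u).\tag{9}
$$
Let $u$ be $\mathcal F_k$-measurable. Put $v=u/r_k$ and $f=-K_kv$, and let $\bar v$ be the minimizing $s$ in $Q_k(u)$. Up to a multiple of $r_k$, the vector $A_{k+1}u$ equals $r_k\odot(v-\bar v\mathbf 1)+\xi_{k+1}\odot f$. Using $\mathbb E\xi_j=1$, $\mathbf 1^\top f=0$, $|f|^2\le\kappa v^\top K_kv$ and (6), we get
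$$
\mathbb E[Q_k(A_{k+1}u)\mid\mathcal F_k]\le Q_k(u)-2v^\top K_kv+\sum_j\frac{\mathbb E\xi_j^2}{r_{k,j}}f_j^2\le Q_k(u)-2\varepsilon_0v^\top K_kv.
$$
Let $a_k$ be $2\varepsilon_0/r_+$ times the second smallest eigenvalue of $K_k$. Then $2\varepsilon_0v^\top K_kv\ge a_kQ_k(u)$.

Now fix $u$ as in (ii), and put $q_k=Q_k(\Phi_{k,l}u)$. By (9),
$$
\mathbb E[q_{k+1}\mid\mathcal F_k]\le(1-a_k+C/N)q_k,\qquad q_{k+1}\le C(1+|\xi_{k+1}|)^2q_k.
$$
Over a block of $d+1$ events, this gives
$$
\mathbb E[q_{k'}\mid\mathcal F_k]\le(1-a_k+C/N)q_k,\qquad q_{k'}\le Zq_k,\tag{10}
$$
where $Z=\prod_{i=k+1}^{k'}C(1+|\xi_i|)^2$ is independent of $\mathcal F_k$ and has all moments.

**Step 3: a joint drift condition.** The rate $a_k$ can be small when a clock is large, so we combine (8) and (10). Choose $\omega_0<1$ with $\mathbb E[Z;\omega>\omega_0]\le1/2$. Since $\omega\le\omega_0+(1-\omega_0)1\{\omega>\omega_0\}$, for large $N$ we have
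$$
\mathbb E[\omega q_{k'}\mid\mathcal F_k]\le(1-c_1)q_k,\qquad c_1=(1-\omega_0)/4.
$$
With $C_1=\mathbb E[Z\Xi]$, it follows that
$$
\mathbb E[\Psi_{k'}q_{k'}\mid\mathcal F_k]\le\big((1-c_1)\Psi_k+C_1\big)q_k.
$$
On $\{\Psi_k\le4C_1/c_1\}$ the vector $\tau_k$ is bounded, so $a_k\ge a_*$ there for a constant $a_*>0$. Put $\varepsilon_1=a_*/(2C_1)$ and $W_k=1+\varepsilon_1\Psi_k$. Both on and off that event,
$$
a_k+\tfrac12\varepsilon_1c_1\Psi_k\ge2\varepsilon_1C_1 .
$$
Adding the two drift bounds gives
$$
\mathbb E[W_{k'}q_{k'}\mid\mathcal F_k]\le\Big(W_k-\tfrac12\varepsilon_1c_1\Psi_k-\varepsilon_1C_1+\frac CN\Big)q_k\le(1-c_2)W_kq_k
$$
for some $c_2>0$ and all large $N$.

The case $k=l$ of (ii) is trivial. For $k>l$, iterate the last bound over full blocks, leaving between $1$ and $d+1$ final steps. Bound those steps by the last inequality of (9) and the short-block form of (8). Since $W_k$ and $\Psi_k$ are comparable, (ii) follows. $\square$

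### A.2 Proof of Theorem 1 and Corollary 1

We may assume $N\ge N_0$, since for each fixed $N$ the estimator in the free system has finite moments. We work in the free system until Step 4.

**Step 1: an exact decomposition.** Put
$$
m_{k+1}=(\xi_{k+1}-\mathbf 1)\odot e_{k+1},\qquad\zeta_{k+1}=z_{k+1}-z_k-m_{k+1}.
$$
Define $\dot m$ and $\dot\zeta$ by dotting $e$ and $z$. By (1) and (2),
$$
e_{k+1}=\tau^*_{k+1}r_k+\zeta_{k+1},\qquad\dot e_{k+1}=\dot\tau^*_{k+1}r_k+\tau^*_{k+1}\dot r_k+\dot\zeta_{k+1}.\tag{11}
$$
Define
$$
Y_k=\Big(\frac{x_k}N,\ \theta,\ \frac1N\sum_{l<k}c_l\tau^*_{l+1}\Big),\qquad F=\frac{(Dr,\,0,\,c)}{R},\qquad H=\bar D-F\mathbf 1^\top,
$$
where $\bar D$ is $D$ with two zero rows appended. The functions $F$ and $H$ do not depend on the last coordinate of $Y$.

Summing the coordinates in (11) gives $\tau^*_{k+1}R=1-\mathbf 1^\top\zeta_{k+1}$. Because $\mathbf 1^\top\dot e_{k+1}=0$, it also gives the formal derivative of this identity. Write $H_k=H(Y_k)$ and $\dot H_k=H'(Y_k)\dot Y_k$. Substituting and using the product rule,
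$$
\begin{aligned}
Y_{k+1}-Y_k&=\tfrac1N\big(F(Y_k)+H_k\zeta_{k+1}\big),\\
\dot Y_{k+1}-\dot Y_k&=\tfrac1N\big(F'(Y_k)\dot Y_k+\dot H_k\zeta_{k+1}+H_k\dot\zeta_{k+1}\big).
\end{aligned}\tag{12}
$$
Let $Y(t)$ solve $Y'=F(Y)$ from $(y_0,\theta,0)$. Let $\dot Y(t)$ solve $\dot Y'=F'(Y)\dot Y$ from $(0,1,0)$. Deleting the middle coordinate of $\dot Y_N$ and of $\dot Y(1)$ gives $\widehat g_N$ and $g$, respectively.

**Step 2: moment bounds.** Define
$$
\Lambda=\sup|\partial_\theta r|+\sup\|\partial_yr\|\,\Big(1+\max_t|\dot Y(t)|\Big),\qquad\sigma=\min\{k:|\dot r_k|>\Lambda\}\wedge N.
$$
By (7), on $\{k\le\sigma\}$ we have $\dot z_k=\sum_{l=1}^k\Phi_{k,l}b_l1\{l\le\sigma\}$. Lemma 1(i) and Cauchy–Schwarz give $\mathbb E[\Psi_l|b_l|^2;l\le\sigma]\le C$. Lemma 1(ii) and Minkowski's inequality then give
$$
\mathbb E[\Psi_k|\dot z_k|^2;k\le\sigma]\le C.\tag{13}
$$
On $\{l<\sigma\}$ we have $|\dot e_{l+1}|\le C(|\dot z_l|+|z_l|)$. Condition on $\mathcal F_l$ and use Lemma 1(i) and (13). This yields, for $l<k$,
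$$
\mathbb E\big[(1+|z_k|)^2|\dot e_{l+1}|^2;\ l<\sigma\big]\le C.\tag{14}
$$
Since $\dot x_i=D\sum_{l<i}\dot e_{l+1}$, Minkowski's inequality gives, for $i\le k$,
$$
\mathbb E\big[(1+|z_k|)^2(1+|\dot x_i|/N)^2;\ i\le\sigma\big]\le C.\tag{15}
$$

**Step 3: the remainders.** Summation by parts gives
$$
\sum_{l<k}\dot H_l\zeta_{l+1}=\dot H_{k-1}z_k-\dot H_0z_0-\sum_{l=1}^{k-1}(\dot H_l-\dot H_{l-1})z_l-\sum_{l<k}\dot H_lm_{l+1}.
$$
We have
$$
|\dot H_l|\le C\Big(1+\frac{|\dot x_l|}N\Big),\qquad|\dot H_l-\dot H_{l-1}|\le\frac CN\Big(1+\frac{|\dot x_{l-1}|}N+|\dot e_l|\Big).
$$
Take the maximum over $k\le\sigma$ and then the $L^2$ norm.

- The boundary terms contribute $O(\sqrt N)$, by (15) and by bounding a maximum of squares by their sum.
- The middle sum contributes $O(1)$, by (14) and (15).
- The last sum, stopped at $\sigma$, is a martingale whose increments are bounded in $L^2$ by (15). It contributes $O(\sqrt N)$, by Doob's inequality.

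The same argument applies to $\sum_{l<k}H_l\dot\zeta_{l+1}$, using (13), (14) and $|H_l-H_{l-1}|\le C/N$. It also applies to $\sum_{l<k}H_l\zeta_{l+1}$ over all $k\le N$, using Lemma 1(i). So the accumulated remainders in (12) are $O(N^{-1/2})$ in $L^2$, uniformly over these ranges of $k$.

The functions $F$ and $F'$ are bounded and Lipschitz. Apply the discrete Gronwall inequality to the first line of (12) and then to the second. We obtain $\mathbb E\Delta^2\le C/N$, where
$$
\Delta=\max_{k\le N}|Y_k-Y(k/N)|+\max_{k\le\sigma}|\dot Y_k-\dot Y(k/N)|.
$$

**Step 4: conclusion.** If $\Delta\le1$, then $|\dot r_\sigma|\le\Lambda$, so $\sigma=N$. If $\Delta$ is also smaller than the radius of the neighborhood in A.1, the free and original systems coincide. Chebyshev's inequality now proves the probability bound. The same estimate shows that the sample cost converges to $J(\theta)$.

Suppose from now on that $y_0>1$. The reachable values of $x_k/N$ then lie in a fixed compact subset of $(0,\infty)^n$.

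For (a), we need only modify $c$, and only outside that set. The two systems then always coincide. Since $\dot r_k=\partial_\theta r$, we also have $\sigma=N$. So (a) follows from $\mathbb E\Delta^2\le C/N$.

For (b), modify $r$ and $c$ outside the compact set, and away from $\theta$, so that they have bounded derivatives up to order three and $r$ is bounded above and below. Condition (6) is not needed. Put $\pi_j=r_j/R$ and $w_j=(D_j,0,c/R)$, so that $\sum_j\pi_jw_j=F$. Define
$$
\mathcal Pf(Y)=\sum_j\pi_j(Y)f\big(Y+w_j(Y)/N\big).
$$
Let $U_t(Y)$ be the last coordinate of the time-$t$ flow of $F$ started at $Y$. By memorylessness, $J_N(\theta)=\mathcal P^NU_0(x_0/N,\theta,0)$.

Since $\sum_j\nabla\pi_j=0$, we have $\|\nabla\mathcal Pf\|_\infty\le(1+C/N)\|\nabla f\|_\infty$. The derivatives of $U_t$ of orders one to three are bounded uniformly in $t\le1$. By Taylor's formula, both $\mathcal PU_t$ and $U_{t+1/N}$ equal $U_t+N^{-1}\nabla U_t\cdot F$ up to a function with gradient $O(N^{-2})$. The telescoping sum
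$$
\mathcal P^NU_0-U_1=\sum_{k<N}\mathcal P^{N-1-k}\big(\mathcal PU_{k/N}-U_{(k+1)/N}\big)
$$
therefore has gradient $O(1/N)$. Finally, $J(\theta)=U_1(y_0,\theta,0)$ and $|x_0/N-y_0|\le C/N$. This proves (b). $\square$

### A.3 Proof of Theorem 2

Call $\xi_{k,j}$ **unused** if $k\ge1$ and $j\ne I_k$. Under (1), unused draws do not affect the path, but they do enter (2). We bound the variance that they alone create. Here $c_1,c_2,\dots$ are positive constants with the dependence allowed in the theorem.

**Step 1: a path of near ties.** Let $\alpha_j=\partial_\theta\log r_j(x_0,\theta)$, and read the route cyclically. Its arrival clock has $\alpha_j=0$, so the route has consecutive clocks $a,b$ with $\alpha_a=0\ne\alpha_b$. Let $i_1=a,\ i_2=b,\ i_3,\dots$ repeat the route periodically. Note that $i_{k+1}\ne i_k$.

For a constant $s\ge1$ chosen below, let $E$ be the event that

- $I_k=i_k$ for all $k\le N$;
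- $\beta\tau^*_3\in[s,s+1]$;
- $\beta\tau_k^*\in[1,2]$ for all other $k\le N$.

On $E$ we have $\|x_k-x_0\|_\infty\le1$, so no queue empties. Given the past event types and times, the residuals are independent and have hazard rates in $[h_-,h_+]$. Each successive requirement in $E$ thus has conditional probability at least $r_-h_-\beta^{-1}e^{-dr_+h_+(s+1)}$. Hence $\mathbb P(E)\ge(c_1/\beta)^N$.

We have $\operatorname{Var}(\widehat\nabla J_N)\ge\inf_t\mathbb E[(\widehat\nabla J_N-t)^2;E]$. The right side is unchanged if we run (1) and (2) at all states, with $r$ and $c$ extended smoothly and $r$ positive, and we do so. Let $\mathcal G$ be generated by $z_0$ and the pairs $(I_k,\xi_{k,I_k})$. The path and $E$ are $\mathcal G$-measurable. Given $\mathcal G$, the unused draws are independent with their original laws. Therefore
$$
\operatorname{Var}(\widehat\nabla J_N)\ge\mathbb E\big[\operatorname{Var}(\widehat\nabla J_N\mid\mathcal G);E\big].
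$$

**Step 2: a coefficient that cannot cancel.** Given $\mathcal G$, the estimator is a polynomial in the unused draws of steps $1,\dots,N-1$. It is affine in the draws of each step.

On $E$, the variables $U_k=\xi_{k,i_{k+1}}$, $1\le k\le N-1$, are unused. Let $\Gamma$ be the coefficient of $\prod_kU_k$. The conditional covariance of the estimator with $\prod_k(U_k-1)$ is $\Gamma\prod_k\operatorname{Var}U_k$. By Cauchy–Schwarz,
$$
\operatorname{Var}(\widehat\nabla J_N\mid\mathcal G)\ge\Gamma^2\prod_k\operatorname{Var}U_k.
$$

In (2), $U_k$ occurs only in the term $U_k\dot e_{k,i_{k+1}}$ of $\dot z_{k,i_{k+1}}$. That coordinate enters $\dot e_{k+1,i_{k+2}}$ with coefficient $\beta p_{k,i_{k+1}}p_{k,i_{k+2}}/r_{k,i_{k+1}}$. At the last step, it enters the estimator through $c_{N-1}\dot\tau^*_N/N$. Thus
$$
\Gamma=\dot e_{1,b}\cdot\prod_{k=1}^{N-2}\frac{\beta p_{k,i_{k+1}}p_{k,i_{k+2}}}{r_{k,i_{k+1}}}\cdot\frac{c_{N-1}}{Nr_{N-1,i_N}}.\tag{16}
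$$
The derivatives of the policy and the cost with respect to the state do not appear.

**Step 3: bounding the factors.** Clock $i_{k+1}$ fires next, so $p_{k,i_{k+1}}\ge1/d$. Clock $i_{k+2}$ fires at the following event, so $\beta\tau_{k,i_{k+2}}\le(s+3)r_+/r_-$. Hence, for $0\le k\le N-2$,
$$
p_{k,i_{k+2}}\ge d^{-1}e^{-(s+3)r_+/r_-}.
$$
With $p$ and $\tau$ evaluated at step $0$,
$$
\dot e_{1,b}=p_b\Big[(1-p_b)\beta\tau_b\alpha_b-\sum_{j\ne a,b}p_j\beta\tau_j\alpha_j\Big].
$$
The first term in brackets has absolute value at least $|\alpha_b|/d$, because $1-p_b\ge p_a\ge1/d$ and $\beta\tau_b\ge1$. A clock $j\ne a,b$ runs at least until the third event. So $\beta\tau_j\ge sr_-/r_+$, and also $p_j\le e^{2-\beta\tau_j}$. Choose $s$ so large that the sum has absolute value at most $|\alpha_b|/(2d)$. Then $|\dot e_{1,b}|\ge c_2$.

By (16), $\Gamma^2\ge c_3^N\beta^{2(N-2)}$ on $E$, where the factor $N^{-2}$ has been absorbed into $c_3^N$. Multiplying by $\mathbb P(E)\prod_k\operatorname{Var}U_k$ proves the theorem. $\square$

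### A.4 Proof of Theorem 3

For a polynomial $P$, let $\|P\|$ be its largest absolute coefficient.

**Lemma 2.** *Let $P\ne0$ have degree at most one in each of $q$ independent exponential variables, whose rates belong to a fixed finite set. Then $\mathbb P(|P|\le\varepsilon\|P\|)\le C\varepsilon^{1/q}$ for all $\varepsilon>0$, where $C$ depends only on $q$ and the rates.*

*Proof.* For $q=1$, write $P=a+bU$ and assume $\varepsilon\le1/2$. The density of $U$ is at most $C/(1+u)$.

- If $|b|\ge|a|$, the event confines $U$ to an interval of length $2\varepsilon$.
- If $0<|b|<|a|$, it confines $U$ to an interval of length $2\varepsilon|a/b|$ on which $|u|\ge|a/b|/2$.
- If $b=0$, the event is empty.

In each case its probability is at most $C\varepsilon$.

For $q>1$, write $P=P_0+P_1U_q$. One of $P_0,P_1$ has norm $\|P\|$. By induction, $\max(|P_0|,|P_1|)>\varepsilon^{(q-1)/q}\|P\|$ outside an event of probability $C\varepsilon^{1/q}$. Now apply the case $q=1$ conditionally, with $\varepsilon^{1/q}$ in place of $\varepsilon$. $\square$

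**Step 1: the size of $\gamma$.** Fix $\eta'$, and put $L=L(\eta')$ and $s=\beta\max_jL_{jj}$. Expanding in principal minors,
$$
P(\eta):=\det\big(\mathrm{Id}-\beta\operatorname{diag}(\eta)L\big)=\sum_{S\subseteq[d]}(-\beta)^{|S|}\det(L_{SS})\prod_{j\in S}\eta_j.
$$
Thus $\|P\|\ge\max(1,s)$. By Lemma 2,
$$
\mathbb E_\eta\log|P|\ge\log^+s-C,\qquad\mathbb E_\eta(\log^-|P|)^2\le C.
$$
In particular, $\log|P|$ is integrable.

If $s\le1$, Hadamard's inequality gives $|P-1|\le sZ$, where $Z=\prod_j(1+\eta_j)$. Splitting on $\{sZ\le1/2\}$ and using Cauchy–Schwarz,
$$
\mathbb E_\eta\log^-|P|\le2s\,\mathbb EZ+C\,\mathbb P(sZ>1/2)^{1/2}\le Cs.
$$
So for every $s$,
$$
\mathbb E_\eta\log|P|\ge\log^+s-C\min(1,s).
$$

Let $w$ be the gap between the two smallest coordinates of $\eta'$. Then $d^{-2}\beta e^{-\beta w}\le s\le d\beta e^{-\beta w}$. By memorylessness, $w$ has the decreasing continuous density
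$$
f(u)=\sum_j\frac{r_j}R(R-r_j)e^{-(R-r_j)u},\qquad f(0)=\frac{R^2-\sum_jr_j^2}{R}.
$$
Integrating against $f$ gives
$$
\mathbb E\log^+s\ge(1-o(1))\frac{f(0)(\log\beta)^2}{2\beta},\qquad\mathbb E\min(1,s)=O\Big(\frac{\log\beta}{\beta}\Big).
$$
This proves the stated bound on $\gamma(\beta)$.

**Step 2: growth of the matrix product.** Put $M_{k+1}=\mathrm{Id}-\beta\operatorname{diag}(\eta_{k+1})L_k$. Since $M_k\mathbf 1=\mathbf 1$, this matrix acts on $V=\mathbb R^d/\mathbb R\mathbf 1$ with the same determinant. Give $V$ the quotient norm.

The clocks are independent Poisson processes, so the pairs $(\tau^*_k,I_k)$ are i.i.d. The residuals and the used draws are shift-equivariant functions of these pairs. The unused draws can be taken from an independent i.i.d. array. Hence $(\tau_k,\eta_{k+1})$ is stationary and ergodic, with the law of $(\eta',\eta)$.

Let $\Pi_N=M_{N-2}\cdots M_3$. By Birkhoff's theorem, almost surely
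$$
\|\Pi_N\|_V\ge|\det\Pi_N|^{1/(d-1)}=e^{N\gamma+o(N)}.\tag{17}
$$
Also $\max_j\tau_{k,j}=o(k)$ almost surely, so $\min_jp_{k,j}=e^{-o(k)}$.

**Step 3: the estimator inherits this growth.** Let $N\ge5$. Condition on $\mathcal G$ from A.3 and on the unused draws of steps $3,\dots,N-2$. Then $\dot x_N$ is a polynomial in the $3(d-1)$ unused durations of steps $1$, $2$ and $N-1$, of degree at most one in each. By (3), for $i\ne I_1$, $j\ne I_2$ and $l\ne I_{N-1}$, the coefficient of $\eta_{1,i}\eta_{2,j}\eta_{N-1,l}$ is
$$
-\beta^3\,\dot e_{1,i}\,(L_1)_{ji}\,(L_{N-2}\Pi_N\chi_j)_l\;DL_{N-1}\chi_l.\tag{18}
$$
We choose the indices as functions of the conditioning variables.

- Since $\alpha\ne0$, the vector $\dot e_1=\beta L_0(\alpha\odot\tau_0)$ is almost surely nonzero. Its coordinates sum to zero, so $\dot e_{1,i}\ne0$ for some $i\ne I_1$. Every entry of $L_1$ is nonzero.
- The vectors $\chi_j$ with $j\ne I_2$ form a basis of $V$. So one of them has $\|\Pi_N\chi_j\|_V\ge\|\Pi_N\|_V/C$.
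- By (5), $|L_{N-2}v|\ge e^{-o(N)}\|v\|_V$. The coordinates of $L_{N-2}v$ sum to zero, so some $l\ne I_{N-1}$ has $|(L_{N-2}v)_l|\ge|L_{N-2}v|/d$. We apply this with $v=\Pi_N\chi_j$.

For the last factor in (18), we have $DL\chi_l=p_l(1-p_l)(D_l-\tilde D)$, where $\tilde D$ is a convex combination of the other columns of $D$. Append to each column the coordinate $-\mathbf 1^\top D_j$. The resulting vectors are distinct and all have length $\sqrt2$, so no column lies in the convex hull of the others. Hence $|DL_{N-1}\chi_l|\ge e^{-o(N)}$.

By (17), some coordinate of (18) therefore has absolute value at least $e^{N\gamma-o(N)}$. Apply Lemma 2 conditionally to that coordinate of $\dot x_N$, with $\varepsilon=e^{-\sqrt N}$. The failure probabilities are summable, so the Borel–Cantelli lemma gives $\liminf_NN^{-1}\log|\dot x_N|\ge\gamma$.

**Step 4: two clocks.** If $d=2$, then $M_k$ acts on $V$ as multiplication by $\det M_k$. By Birkhoff's theorem, uniformly in $0\le l\le k\le N$,
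$$
\sum_{i=l+1}^k\log|\det M_i|\le N\max(\gamma,0)+o(N).
$$
The initial value and the forcing terms in (3) are at most $e^{o(N)}$, uniformly over the first $N$ steps. Thus
$$
|\dot x_N|\le C\sum_{k<N}\|\dot\tau_k\|_V\le e^{N\max(\gamma,0)+o(N)}.
$$
Together with Step 3, this gives the limit. $\square$

### A.5 Proof of Proposition 1

For (a), we have $\dot e^A_{k+1}=-\dot e^S_{k+1}=-\varphi(G_k)\dot G_k$. This variable and $e^S_{k+1}$ are independent of $(T_{k+1},S_{k+1})$, and $\mathbb Ee^S_{k+1}=\mu/(\lambda+\mu)$. Taking expectations in (4),
$$
\mathbb E\dot G_{k+1}-\mathbb E\dot G_k=\frac{\lambda+\mu}{\lambda\mu}\,\mathbb E\dot e^A_{k+1}+\frac1{\mu(\lambda+\mu)}.
$$
Sum over $k<N$, and use $\dot x_N=2\sum_{k<N}\dot e^A_{k+1}$ and $\mathbb E\dot G_0=\mu^{-2}$. This gives the identity. For $\beta<\beta_0$, we have $|\dot G_N|\le C(|\dot z_N|+|z_N|)$. This is bounded in $L^2$ by Lemma 1(i) and (13) with $\sigma=N$.

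For (b), the recursion becomes $\dot G_{k+1}=\dot G_k+S_{k+1}e^S_{k+1}/\mu$. By the ergodicity established in A.4, $\dot G_k/k\to1/(\mu(\lambda+\mu))$. Birkhoff's theorem and summation by parts give $N^{-2}\sum_{k<N}k\varphi(G_k)\to\mathbb E\varphi(G_0)/2$. Substituting both limits in the formula for $\dot x_N$ in (4) proves the claim.

For (c), we have $\dot G_k=\tau_k^S/\mu$, and the claim follows from Birkhoff's theorem. $\square$
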